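\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Noise Tolerance Implies Acceleration: A Square Law for SGD\\
under and beyond the Kurdyka-{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that on every smooth function, the ability of Stochastic Gradient Descent (SGD) to
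tolerate noise can be converted into acceleration. Let $f$ be $L$-smooth with initial gap
$\Delta$, and let the step-size be at most $\min\{1/(2L),\Delta/\sigma^2\}$. We construct
unbiased noise of variance at most $\sigma^2$ for which $N$ steps of SGD can be carried out
exactly with $\widetilde{\cO}(1+\sqrt{L\Delta N}/\sigma)$ gradient evaluations. Every
guarantee for SGD under bounded variance is therefore inherited by a method that uses this
many exact gradients. No convexity or other structure is assumed, and the bound is tight up
to a factor $\sqrt{\log N}$. The proof makes SGD perform a random walk on the iterates of
Nesterov's method. The result explains why the exponents of SGD and gradient descent under
the $\alpha$-P{\L} condition are $(4-\alpha)/\alpha$ and $(2-\alpha)/\alpha$: improving the
first on a function improves the second on that function. A second theorem transfers
guarantees that depend on the average variance to mini-batch momentum, with $\cO(N)$ samples
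and only $\cO(\sqrt{L\Delta N}/\sigma)$ iterations. As an application, we obtain accelerated
rates under the aiming condition with an arbitrary set of minimizers.
\end{abstract}

\section{Introduction}

SGD and Nesterov's accelerated method \cite{nesterov} are usually analyzed separately, and
one class of objectives at a time. This paper relates them on each individual objective. We
consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f^*:=\inf_x f(x)>-\infty,
\end{equation}
where $f$ is $L$-smooth, possibly nonconvex, and accessed through exact or stochastic
gradients.

Our starting point is the work of Fatkhullin, Etesami, He and Kiyavash \cite{fehk} on the
global Kurdyka-{\L}ojasiewicz (K{\L}) inequality $\norm{\nabla f(x)}\ge\phi(f(x)-f^*)$. For
$\phi(t)=\sqrt{2\mu}\,t^{1/\alpha}$ with $\alpha\in[1,2)$, the $\alpha$-P{\L} condition, they
compare three methods. Gradient Descent (GD) reaches accuracy $\epsilon$ with
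$\cO(\epsilon^{-(2-\alpha)/\alpha})$ gradients, SGD with $\cO(\epsilon^{-(4-\alpha)/\alpha})$
samples, and their variance reduced method PAGER with $\cO(\epsilon^{-2/\alpha})$ samples.
These exponents satisfy
\begin{equation}\label{eq:exponents}
\frac{4-\alpha}{\alpha}=1+2\cdot\frac{2-\alpha}{\alpha},
\qquad
\frac{2}{\alpha}=1+2\cdot\frac{2-\alpha}{2\alpha},
\end{equation}
and $(2-\alpha)/(2\alpha)$ is the exponent of the restarted accelerated method on
\emph{convex} $\alpha$-P{\L} functions \cite{roulet}. In both identities a sample complexity
$N$ and an exact-gradient complexity $T$ are tied by $N\approx\sigma^2T^2/(L\epsilon)$. We
prove that one direction of this \emph{square law} holds for SGD on every smooth function.

\subsection{Related Works and Open Questions}

\paragraph{Stochastic gradient descent.}
The analysis in \cite{fehk} bounds the expected gap by a scalar recursion. It shows that the
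resulting rate is tight for the recursion, and hence for SGD if some function and estimator
turn the recursion into an equality. Masiha, Kiyavash and Thiran \cite{masiha}, building on
\cite{yue,arjevani}, have since proved that the GD and SGD exponents are minimax optimal on
the sublevel $\alpha$-P{\L} class. Their bounds concern specially built high-dimensional
functions, and do not say what restricts SGD on any other function. We ask:
\begin{quote}
\textit{What must be true of a given function if SGD beats its worst-case rate on it?}
\end{quote}

\paragraph{Acceleration without convexity.}
The P{\L} inequality alone does not permit acceleration \cite{yue,masiha}. Positive results
have been proved class by class, for example for quasar-convex functions
\cite{hinder,wangwibisono,fu} and for certain hidden convex functions \cite{longtails}.
Generic schemes such as Catalyst \cite{catalyst} rely on convex subproblems. For nonconvex
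sets of minimizers, SGD is understood under the aiming condition \cite{aiming}, while the
discrete-time acceleration results of \cite{gupta} need an affine projection onto the
minimizers and small negative curvature. We ask:
\begin{quote}
\textit{Is there one principle that yields accelerated rates without a new analysis for each
class?}
\end{quote}

\paragraph{Mini-batching.}
For convex objectives, momentum matches the sample complexity of SGD with far fewer sequential
iterations \cite{lan,cotter}. Scaling laws for this effect in specific models are derived in
\cite{largebatch}. We ask:
\begin{quote}
\textit{Can momentum trade the iterations of SGD for batch size on every smooth objective?}
\end{quote}

\paragraph{Origins of the technique.}
The closest idea we know is Carne's formula \cite{carne}, which writes the $N$-th power of a
matrix as an average of Chebyshev polynomials whose degree is a random walk. It gives
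square-root speedups for \emph{linear} iterations \cite{sachdeva} and underlies quantum
fast-forwarding \cite{apers}. Our Lemma~\ref{lem:average} is a nonlinear counterpart, in which
the fluctuation of the walk serves as gradient noise. Exponentially distributed extrapolation
is taken from the continuized Nesterov method \cite{even,wangwibisono} and from
\cite{zhangcutkosky}. Energy arguments and movement-triggered restarts for nonconvex momentum
appear in \cite{jin,lilin}, and rarely informative estimators in \cite{arjevani}.

\subsection{Contributions}

\begin{itemize}
\item We prove that a run of $N$ steps of SGD, with admissible noise, can be generated from
$\widetilde{\cO}(1+\sqrt{L\Delta N}/\sigma)$ exact gradients (Theorem~\ref{thm:exact}). Only
smoothness is assumed. To our knowledge this is the first reduction from acceleration to the
convergence of SGD that is valid for all smooth functions.

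\item We deduce that if SGD with polynomial step-sizes has sample complexity
$\cO(\epsilon^{-q})$ on a function, then $\widetilde{\cO}(\epsilon^{-(q-1)/2})$ exact
gradients suffice on it (Corollary~\ref{cor:rates}). Read backwards, the construction gives a
lower bound for SGD on each function, attained by an explicit estimator
(Corollary~\ref{cor:hitting}).

\item We show that guarantees depending only on the average variance pass to a mini-batch
Nesterov method with $\cO(N)$ samples and $\cO(\sqrt{L\Delta N}/\sigma)$ iterations, without
logarithms (Theorem~\ref{thm:batch}).

\item Under the aiming condition we obtain the optimal rate of convex stochastic optimization,
with no restriction on the set of minimizers or on negative curvature beyond smoothness. If the
$\alpha$-P{\L} condition also holds, we match the $\cO(\epsilon^{-2/\alpha})$ samples of PAGER
with the square root of its iteration count and without average smoothness
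(Corollary~\ref{cor:aiming}).
\end{itemize}
Table~\ref{tbl:law} applies the law to several classes. In the first four rows it returns the
known optimal exact-gradient complexities \cite{nemirovski,hinder,masiha}.

\begin{table}[h]
\caption{Cost of halving a gap $\delta$ in the noise-dominated regime, without constants and
logarithms. Here $D$ is the distance to the minimizers and $\lambda$ is the quasar-convexity
or aiming constant.}
\label{tbl:law}
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\bf Objective & \bf SGD samples $N$ & \bf Exact gradients $\sqrt{L\delta N}/\sigma$\\
\hline
convex & $\sigma^2D^2/\delta^2$ & $\sqrt{LD^2/\delta}$\\
$\mu$-strongly convex & $\sigma^2/(\mu\delta)$ & $\sqrt{L/\mu}$\\
quasar-convex & $\sigma^2D^2/(\lambda\delta)^2$ & $\lambda^{-1}\sqrt{LD^2/\delta}$\\
$\alpha$-P{\L} & $L\sigma^2\mu^{-2}\delta^{-(4-\alpha)/\alpha}$
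 & $(L/\mu)\,\delta^{-(2-\alpha)/\alpha}$\\
\hline
aiming & $\sigma^2D^2/(\lambda\delta)^2$ & $\lambda^{-1}\sqrt{LD^2/\delta}$ (new)\\
aiming, $\alpha$-P{\L}, $\alpha>1$ & $\sigma^2\lambda^{-2}\mu^{-1}\delta^{-2/\alpha}$
 & $\lambda^{-1}\sqrt{L/\mu}\;\delta^{-(2-\alpha)/(2\alpha)}$ (new)\\
any smooth function & $N$ & $\sqrt{L\delta N}/\sigma$ (new)\\
\hline
\end{tabular}
\end{table}

\section{Assumptions and Discussion}

The two main theorems use only the following property of $f$.

\begin{assumption}[smoothness]\label{as:smooth}
The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. We write $\gamma:=1/(2L)$.
\end{assumption}

The initial point $x_0$ may be random and square integrable, and $\Delta>0$ is a bound on
$\E[f(x_0)-f^*]$. Complexity is measured in oracle calls.

\begin{assumption}[bounded variance]\label{as:bv}
For all $x$, the estimator $g(x,\xi)$ has mean $\nabla f(x)$ and
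$\E\norm{g(x,\xi)-\nabla f(x)}^2\le\sigma_0^2$. Different calls use independent samples $\xi$.
\end{assumption}

\begin{definition}\label{def:run}
A \emph{run of SGD} with step-sizes $\eta_t$ is a process $x_0,\dots,x_N$, adapted to a
filtration $(\cF_t)$, such that
\[
x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\zeta_t\big),\qquad \E[\zeta_t\mid\cF_t]=0 .
\]
It is a \emph{$\sigma$-run} if $\E[\norm{\zeta_t}^2\mid\cF_t]\le\sigma^2$ almost surely for
every $t$. It is an \emph{averaged $\sigma$-run} if
$\frac1N\sum_{t<N}\E\norm{\zeta_t}^2\le\sigma^2$.
\end{definition}

\paragraph{Relation to other noise models.}
The usual bounded variance analyses, including those of \cite{fehk,ghadimi}, use only the
conditional mean and variance of the noise, so they hold for all $\sigma$-runs. For statements
about a single iterate, $\sigma$-runs are no more general than estimators $g_t(x,\xi)$ that
depend on time. Indeed, replacing $\zeta_t$ by a fresh draw from its conditional law given
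$x_t$ preserves the law of every iterate. Analyses that sum a one-step inequality at a
constant step-size and return a random iterate typically hold for averaged $\sigma$-runs as
well. Guarantees that need light-tailed or average smooth noise are not covered by our results.

The next two assumptions appear only in applications.

\begin{assumption}[global K{\L} \cite{fehk}]\label{as:kl}
For all $x$, $\norm{\nabla f(x)}\ge\phi(f(x)-f^*)$, where $\phi$ is continuous, $\phi(0)=0$,
$\phi>0$ on $(0,\infty)$, and $\phi^2$ is convex.
\end{assumption}

By $\alpha$-P{\L} we mean $\phi^2(t)=2\mu t^{2/\alpha}$ on $[0,\Delta]$, continued along its
tangent. Some such convention is needed, because for $\alpha<2$ only constant smooth functions
satisfy the pure power law on all of $\R^d$ \cite[Theorem~2.1]{masiha}.

\begin{assumption}[aiming]\label{as:aim}
The set $X^*$ of minimizers is nonempty, and there is $\lambda\in(0,1]$ such that every $x$ has
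a nearest point $\bar x\in X^*$ with $\ip{\nabla f(x)}{x-\bar x}\ge\lambda(f(x)-f^*)$.
\end{assumption}

This is the global form of a condition that Liu et al.\ \cite{aiming} verify locally for wide
neural networks. It is quasar-convexity when $X^*$ is a single point.

\section{Stochastic Gradient Method}\label{sec:sgd}

The idea is easiest to see for the undamped heavy ball recursion
$y_{k+1}-2y_k+y_{k-1}=-2\eta\nabla f(y_k)$. A fair jump from $y_k$ to $y_{k\pm1}$ has mean
$y_k-\eta\nabla f(y_k)$, so it is a step of SGD. A simple random walk on the heavy ball
iterates is thus a run of SGD, and in $N$ steps it visits only about $\sqrt N$ of them. The
variance of its noise is proportional to the kinetic energy. To control that energy on a
general smooth function, we use Nesterov's recursion with random extrapolation and restarts.

\subsection{Dynamics of SGD on a momentum trajectory}

Starting from $y_0=x_0$ and $m_0=0$, consider
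\begin{equation}\label{eq:rec}
v_k=m_k-a_kg_k,\qquad y_{k+1}=y_k-a_kg_k+s_kv_k,\qquad m_{k+1}=(1-r_k)v_k .
\end{equation}
Here $g_k$ is a gradient at $y_k$, $a_k$ is a step-size, $s_k\ge0$ is an extrapolation length,
and $r_k\in\{0,1\}$ marks a restart. The choice $a_k\equiv\gamma$, $s_k\equiv1$, $r_k\equiv0$
is Nesterov's method with momentum parameter one. Our choice is Algorithm~\ref{alg:exact}.

\begin{algorithm}[h]
\caption{Nesterov's method with restarts at large momentum}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Input: $x_0$, $\theta>0$, $\eta\in(0,\gamma]$, $\ell\ge1$. Set $y_0=x_0$, $m_0=0$,
 $\rho^2=\theta/(12\ell L)$.
\FOR{$k=0,1,\dots$}
\STATE $g_k=\nabla f(y_k)$; draw $e_k\sim\mathrm{Exp}(1)$
\IF{$\norm{m_k-\gamma g_k}\le\rho$}
\STATE $a_k=\gamma$,\quad $s_k=\min\{e_k,\ell\}$,\quad $r_k=\one\{e_k>\ell\}$
 \hfill(regular index)
\ELSE
\STATE $a_k=\min\{\gamma,\max\{\eta,\theta/\norm{g_k}^2\}\}$,\quad $s_k=0$,\quad $r_k=1$
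 \hfill(terminal index)
\ENDIF
\STATE Compute $y_{k+1}$ and $m_{k+1}$ by \eqref{eq:rec}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\one_j$ be the point mass at the index $j$. Define probability vectors by $\nu_0=\one_0$
and
\begin{equation}\label{eq:kernel}
P_k=\frac{s_k\nu_k+\one_{k+1}}{1+s_k},\qquad
\nu_{k+1}=(1-r_k)\,\frac{\nu_k+s_k\one_{k+1}}{1+s_k}+r_k\one_{k+1}.
\end{equation}
The first lemma says that a gradient step from any iterate is an average of iterates.

\begin{lemma}\label{lem:average}
For arbitrary vectors $a_kg_k$, numbers $s_k\ge0$ and bits $r_k$, the solution of
\eqref{eq:rec} satisfies
\begin{align}
\sum_jP_k(j)\,y_j&=y_k-a_kg_k,\label{eq:mean}\\
M_k:=\sum_jP_k(j)\norm{y_j-y_k}^2
&=\frac{s_k}{1+s_k}W_k+s_k\norm{v_k}^2+\norm{a_kg_k}^2,\label{eq:second}
\end{align}
where $W_0=0$ and $W_{k+1}=(1-r_k)\big(W_k/(1+s_k)+s_k\norm{v_k}^2\big)$.
\end{lemma}

Given step-sizes $\eta_t\in(0,\gamma]$, define \emph{the walk} $(I_t)$ on the indices as
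follows. Start at $I_0=0$. If $I_t=k$, then with probability $\eta_t/a_k$ draw $I_{t+1}$ from
$P_k$, and otherwise stay at $k$. At a terminal index, $a_k$ is evaluated with $\eta=\eta_t$.
The only move from such an index is to $k+1$, and the walk never returns, so $y_{k+1}$ is
defined by the value of $a_k$ at that move.

By \eqref{eq:mean}, $x_t:=y_{I_t}$ is a run of SGD. Two more facts are needed. The first is
that the energy
\[
H(y,m):=f(y)-f^*-\ip{\nabla f(y)}{m}+L\norm{m}^2
\]
is dissipated on average without any convexity. This limits the number of restarts.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:smooth}, $H\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\E g=\nabla f(y)$ and $\E\norm{g-\nabla f(y)}^2\le\varsigma^2$, then
$z=y-\gamma g$ and $v=m-\gamma g$ satisfy
\[
\E\big[f(z)-f^*+L\norm{v}^2\big]\le H(y,m)-\tfrac{\gamma}{4}\E\norm{g}^2+\gamma\varsigma^2 .
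\]
\item[(b)] For all $z,v$ and $\ell\in(0,\infty]$, omitting the second term if $\ell=\infty$,
\[
\int_0^\ell e^{-s}H(z+sv,v)\,ds+e^{-\ell}H(z+\ell v,0)\le f(z)-f^*+L\norm{v}^2 .
\]
\end{enumerate}
\end{lemma}

The second fact is that the walk is diffusive between restarts. It also applies to
Algorithm~\ref{alg:batch} below.

\begin{lemma}\label{lem:range}
Let $S=\sum_{t<N}\eta_t$, $J=\max_{t\le N}I_t$ and $R=\sum_{k<J}r_k$. For
Algorithms~\ref{alg:exact} and~\ref{alg:batch} and every integer $n\ge1$,
\[
\E[J+1]\le2n\,(1+\E R)+32LS/n .
\]
\end{lemma}

\subsection{From sample complexity to acceleration}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:smooth} hold. Fix $\eta_0,\dots,\eta_{N-1}\in(0,\gamma]$ and
$\theta>0$, and put
\[
S=\sum_{t<N}\eta_t,\qquad \ell=1+\ln N,\qquad \Gamma=2+12\ell\Delta/\theta .
\]
There is a randomized algorithm that, given these parameters and access to $\nabla f$, outputs
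a run of SGD $x_0,\dots,x_N$ with $\E[\norm{\zeta_t}^2\mid\cF_t]\le\theta/\eta_t$ for all $t$.
In expectation it evaluates at most $1+18\sqrt{LS\Gamma}$ gradients.

In particular, for a constant step-size $\eta\le\min\{\gamma,\Delta/\sigma^2\}$ and
$\theta=\eta\sigma^2$, it outputs a $\sigma$-run of length $N$ with an expected number of
gradient evaluations at most
\[
1+68\,\frac{\sqrt{L\Delta N(1+\ln N)}}{\sigma}.
\]
\end{theorem}

The output is exactly a run of SGD. It therefore in\-her\-its every guarantee for such runs,
whether on function values, gradient norms or distances, and whether in expectation or in
probability. Varying step-sizes and batch sizes $b_t$ are covered by
$\theta=\min_t\eta_t\sigma^2/b_t$. For comparison, GD needs about $LS$ iterations to
accumulate the total step-size $S$. If SGD tolerates $\theta$ of order $\Delta$, as it does on
convex functions, the theorem needs only $\widetilde{\cO}(1+\sqrt{LS})$.

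\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:smooth} hold, let $q>1$ and $\beta\ge1/q$, and let
$\eta_t=\Theta((t+1)^{-\beta})$ with $\eta_t\le\gamma$. Suppose that for some $C,\sigma>0$
every $\sigma$-run from $x_0$ satisfies $\E[f(x_t)-f^*]\le C(t+1)^{-1/q}$ for all $t$. Then a
point $x$ with $\E[f(x)-f^*]\le\epsilon$ can be found with
$\cO\big(\epsilon^{-(q-1)/2}\sqrt{\log(1/\epsilon)}\big)$ exact gradients in expectation.
\end{corollary}

\paragraph{Comparison with the K{\L} rates.}
The condition $\beta\ge1/q$ says that the error bound decays no faster than the step-size. The
schedule of \cite{fehk} has $\beta=2/(4-\alpha)$ and $q=(4-\alpha)/\alpha$, so it qualifies,
and Corollary~\ref{cor:rates} returns the exponent of GD. On any function where such a
schedule achieves a smaller $q$, the exponent of GD can be beaten. Where plain SGD attains the
rate $\epsilon^{-2/\alpha}$ of PAGER, the exponent of GD can be halved. This accounts for both
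identities in \eqref{eq:exponents}.

For constant step-sizes, it is enough that SGD succeeds for fixed estimators $g(x,\xi)$, and
the accelerated method is Algorithm~\ref{alg:exact} itself.

\begin{corollary}\label{cor:hitting}
Let Assumption~\ref{as:smooth} hold. Fix $x_0$, $\eta\le\gamma$, $\sigma>0$ and a Borel set
$\mathcal A\subset\R^d$. Suppose that for every estimator satisfying Assumption~\ref{as:bv}
with $\sigma_0=\sigma$, SGD with step-size $\eta$ visits $\mathcal A$ within $N$ steps with
probability at least $3/4$. Let $\theta=\eta\sigma^2$, and let $\ell,\Gamma$ be as in
Theorem~\ref{thm:exact}. Then Algorithm~\ref{alg:exact} visits $\mathcal A$ within
$8\Gamma+64\sqrt{L\eta N\Gamma}$ iterations with probability at least $1/2$.
\end{corollary}

The contrapositive is a lower bound for SGD on a given function. If Algorithm~\ref{alg:exact}
is slow on $f$, then its trajectory defines an estimator with which SGD is slow on $f$.

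\subsection{Tightness of Theorem~\ref{thm:exact}}

\begin{proposition}\label{prop:tight}
Let $\eta=\sqrt{\Delta/(L\sigma^2N)}\le\gamma$. Suppose that an algorithm outputs a
$\sigma$-run of length $N$ with step-size $\eta$ for every $L$-smooth $f$ with
$f(x_0)-f^*\le\Delta$, in every dimension, using at most $T$ gradients in expectation. Then
$T+1\ge c\sqrt{L\Delta N}/\sigma$ for a universal constant $c>0$.
\end{proposition}

\section{Fewer Iterations with Mini-Batch Momentum}\label{sec:batch}

\subsection{Momentum with random restarts}

We now give the accelerated method stochastic gradients only. Restarts that depend on noisy
gradients would bias the walk, so Algorithm~\ref{alg:batch} draws them in advance. Its
parameters and its stopping index are independent of the oracle's answers.

\begin{algorithm}[h]
\caption{Mini-batch Nesterov method with random restarts}\label{alg:batch}
\begin{algorithmic}[1]
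\STATE Input: $x_0$, $\eta\in(0,\gamma]$, integers $\tau\ge0$ and $n,b\ge1$. Set $y_0=x_0$,
 $m_0=0$, $p=1/(4n)$.
\STATE Draw independent $e_k\sim\mathrm{Exp}(1)$ and $r_k\sim\mathrm{Bernoulli}(p)$; set
 $s_k=(1-r_k)e_k$ and $a_k=\gamma$
\STATE Run the walk for $\tau$ steps with $\eta_t\equiv\eta$ to get $I_\tau$
 \hfill(no oracle calls)
\FOR{$k=0,\dots,I_\tau-1$}
\STATE $g_k=\frac1b\sum_{i=1}^bg(y_k,\xi_k^i)$; compute $y_{k+1}$ and $m_{k+1}$ by
 \eqref{eq:rec}
\ENDFOR
\RETURN $y_{I_\tau}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
Let Assumptions~\ref{as:smooth} and~\ref{as:bv} hold, and let $\eta,\sigma,N$ satisfy
\begin{equation}\label{eq:window}
10\sqrt{\Delta/(L\sigma^2N)}\le\eta\le\min\{\gamma,\Delta/\sigma^2\}.
\end{equation}
Put $Q=\sqrt{L\Delta N}/\sigma$, $n=\lfloor\eta\sigma\sqrt{LN/(96\Delta)}\rfloor$ and
$b=\max\{1,\lceil628\sigma_0^2Q/(L\Delta)\rceil\}$. Then there is an averaged $\sigma$-run
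$x_0,\dots,x_N$ with step-size $\eta$ such that, for every $\tau\le N$, the output of
Algorithm~\ref{alg:batch} has the law of $x_\tau$. In expectation the algorithm performs
$\cO(Q)$ iterations and uses $\cO(Q+N\sigma_0^2/\sigma^2)$ samples.
\end{theorem}

\paragraph{Gain over SGD.}
Condition \eqref{eq:window} implies $Q\le N/20$. For $\sigma_0=\sigma$ the method thus uses
$\cO(N)$ samples, like SGD, but in $\cO(Q)$ sequential batches. Up to a constant, the lower end
of \eqref{eq:window} is the step-size prescribed for the worst nonconvex function
\cite{ghadimi}. Below it $L\eta N\le10Q$, so $\cO(Q)$ steps of size $\gamma$ already accumulate
the total step-size of SGD.

\subsection{Aiming and K{\L} objectives}

The one-step analysis of SGD under aiming, combined with Theorem~\ref{thm:batch}, gives the
following rates. No further analysis of momentum is needed.

\begin{corollary}\label{cor:aiming}
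Let Assumptions~\ref{as:smooth}, \ref{as:bv} and~\ref{as:aim} hold, fix $x_0$, and let
$0<\epsilon<\Delta:=f(x_0)-f^*$. Repeated calls to Algorithm~\ref{alg:batch} return $x$ with
$\E[f(x)-f^*]\le\epsilon$ after $\cO(T)$ iterations and $\cO(T+B)$ samples in expectation, in
each of the following cases.
\begin{enumerate}
\item[i)] With $D=\dist(x_0,X^*)$,
\[
T=\frac1\lambda\sqrt{\frac{LD^2}{\epsilon}},\qquad
B=\frac{\sigma_0^2D^2}{\lambda^2\epsilon^2}.
\]
\item[ii)] If Assumption~\ref{as:kl} also holds and $\Phi(\delta):=\int_0^\delta dt/\phi(t)$
is finite, then, with $\delta_k=2^{-k}\Delta$ for $k\ge0$,
\[
T=\frac1\lambda\sum_{\delta_k>\epsilon}\Phi(\delta_k)\sqrt{\frac{L}{\delta_k}},\qquad
B=\frac{\sigma_0^2}{\lambda^2}\sum_{\delta_k>\epsilon}\frac{\Phi(\delta_k)^2}{\delta_k^2}.
\]
\end{enumerate}
\end{corollary}

Convex functions with a minimizer satisfy Assumption~\ref{as:aim} with $\lambda=1$, and the
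rate in i) is optimal already for them \cite{nemirovski,lan}. For $\alpha$-P{\L} objectives
with fixed $\alpha\in(1,2)$, part ii) gives
\[
T=\cO\big(\lambda^{-1}\sqrt{L/\mu}\;\epsilon^{-(2-\alpha)/(2\alpha)}\big),\qquad
B=\cO\big(\sigma_0^2\lambda^{-2}\mu^{-1}\epsilon^{-2/\alpha}\big).
\]
PAGER has the same sample exponent and twice the iteration exponent. It assumes average
smoothness of the oracle where we assume aiming. For $\alpha=2$ we get
$T=\cO(\lambda^{-1}\sqrt{L/\mu}\log(2\Delta/\epsilon))$ and
$B=\cO(\sigma_0^2/(\lambda^2\mu\epsilon))$.

\section{Conclusion}

On every smooth function, the noise allowed by the bounded variance assumption can make SGD
diffuse along the trajectory of an accelerated method. Convergence theorems for SGD therefore
become acceleration theorems, and obstacles to acceleration become obstacles for SGD.

We prove only this direction of the square law, and only for SGD. We do not know whether the
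logarithm in Theorem~\ref{thm:exact} can be removed, or whether Theorem~\ref{thm:batch} holds
with $\sigma$-runs in place of averaged ones. Our methods are randomized, and they take their
parameters from the tuning of SGD.

\newpage
\appendix
\begin{center}\bfseries\Large Appendix\end{center}

\section{Proofs for Section~\ref{sec:sgd}}

\subsection{Proof of Lemma~\ref{lem:average}}

Put $u_k=y_k-m_k$. Then \eqref{eq:rec} gives
\[
y_k-a_kg_k=u_k+v_k,\qquad y_{k+1}=u_k+(1+s_k)v_k .
\]
We show by induction that, for $j\sim\nu_k$, the point $y_j$ has mean $u_k$ and variance
$W_k$. This is clear for $k=0$ and after a restart.

Assume it for $k$, and let $w\in[0,1]$. Under $(1-w)\nu_k+w\one_{k+1}$, the point $y_j$ has
mean $u_k+w(1+s_k)v_k$ and variance $(1-w)W_k+w(1-w)(1+s_k)^2\norm{v_k}^2$.

For $w=s_k/(1+s_k)$ the mean is $y_{k+1}-v_k$ and the variance is
$W_k/(1+s_k)+s_k\norm{v_k}^2$. This completes the induction when $r_k=0$.

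For $w=1/(1+s_k)$ the mixture is $P_k$. Its mean is $u_k+v_k$, which is \eqref{eq:mean}, and
its variance is $s_kW_k/(1+s_k)+s_k\norm{v_k}^2$. Adding the squared distance from the mean to
$y_k$ gives \eqref{eq:second}. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

By smoothness, $H(y,m)\ge f(y-m)-f^*\ge0$. Since $L\gamma=1/2$,
\[
f(z)\le f(y)-\gamma\ip{\nabla f(y)}{g}+\tfrac\gamma4\norm{g}^2,\qquad
L\norm{v}^2=L\norm{m}^2-\ip{g}{m}+\tfrac\gamma2\norm{g}^2 .
\]
Add these, take expectations, and use $\norm{\nabla f(y)}^2\ge\E\norm{g}^2-\varsigma^2$. This
proves (a).

For (b), let $\psi(s)=f(z+sv)-f^*$. Then $H(z+sv,v)=\psi(s)-\psi'(s)+L\norm{v}^2$ and
$H(z+\ell v,0)=\psi(\ell)$. Moreover
\[
\int_0^\ell e^{-s}\big(\psi(s)-\psi'(s)\big)\,ds=\psi(0)-e^{-\ell}\psi(\ell).
\]
So the left side of (b) equals $\psi(0)+(1-e^{-\ell})L\norm{v}^2$. The case $\ell=\infty$
follows because $\psi$ and $\psi'$ grow at most quadratically. \qed

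\subsection{Proof of Lemma~\ref{lem:range}}

Set $\eta_t=\eta_{N-1}$ for $t\ge N$. The walk moves up by at most one index per step, and it
reaches every index almost surely. We reveal $e_k$, and in Algorithm~\ref{alg:batch} the coin
$r_k$, only after the walk first arrives at $k$. In both algorithms, $r_k=0$ implies
$a_k=\gamma$ and $s_k=e_k$.

\paragraph{Blocks.}
Split the indices into consecutive blocks. A block starting at $k$ ends at the first $j\ge k$
with $r_j=1$ or $j=k+n-1$. It is \emph{full} if $r_k=\dots=r_{k+n-1}=0$. The \emph{duration} of
a full block is the sum of the $\eta_t$ over the steps from the first visit to $k$ until the
first visit to $k+n$. A full block is \emph{fast} if its duration is at most $\gamma n^2/8$,
and \emph{slow} otherwise.

\paragraph{A block is fast with probability at most $1/2$.}
Condition on the history up to the first visit to the start $k$ of a block. Condition also on
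$(e_j)_{j\ge k}$ and, in Algorithm~\ref{alg:batch}, on $(r_j)_{j\ge k}$. This determines
whether the block is full. Suppose it is. Then all $P_j$ with $j<k+n$ are determined.

Let $z_0,\dots,z_{k+n}$ be the \emph{scalar} solution of \eqref{eq:rec} with the same
$s_j,r_j$, with initial point $0$, and with $a_jg_j$ replaced by $-\one\{j\ge k\}$. Then
$z_j\ge0$, $z_k=0$, and
\[
z_{k+n}=Z:=\sum_{i=1}^n(1+i\,e_{k+i-1}).
\]
By \eqref{eq:mean}, $\sum_iP_j(i)z_i=z_j+\one\{j\ge k\}$. Hence, until the walk reaches $k+n$,
the conditional expected increment of $z_{I_t}$ at step $t$ is at most $\eta_t/\gamma$. Stop
the walk when it reaches $k+n$, or just before the sum of step-sizes would exceed
$\gamma n^2/8$. The stopped value of $z_{I_t}$ has expectation at most $n^2/8$. By Markov's
inequality, the block is fast with conditional probability at most $n^2/(8Z)$.

Let $j=\lceil n/2\rceil$. Then $Z\ge\frac n2(1+G)$, where $G$ is a sum of $j$ independent
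exponentials. If $e'$ is one more, Jensen's inequality gives
$\E[1/(1+G)]\le\E[1/(e'+G)]=1/j$. So $\E[1/Z]\le4/n^2$. Given the history at its start, a block
is therefore full and fast with probability at most $1/2$.

\paragraph{Counting.}
Let $Y\le N+1$ be the number of blocks entered by time $N$, so that $J+1\le nY$. The expected
number of fast blocks among them is at most $\E Y/2$. Apart from the last block entered, at
most $R$ of them are not full, and at most $8S/(\gamma n^2)=16LS/n^2$ are slow. Thus
$\E Y\le1+\E R+16LS/n^2+\E Y/2$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We give two constructions. The algorithm uses the first if $LS\ge\Gamma$, and the second
otherwise.

\paragraph{Step 1: the walk is an admissible run.}
Use Algorithm~\ref{alg:exact}, evaluate $g_k$ when the walk first reaches $k$, and set
$x_t=y_{I_t}$. This costs at most $J+1$ gradients. Let $\cF_t$ be generated by $x_0$, all the
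$e_k$, and $I_0,\dots,I_t$. By \eqref{eq:mean},
$\E[x_{t+1}\mid\cF_t]=x_t-\eta_t\nabla f(x_t)$.

We always have $\norm{m_k}\le\rho$. At a regular index, $\norm{v_k}\le\rho$,
$\norm{\gamma g_k}\le2\rho$ and $s_k\le\ell$. The number $W_{k+1}$ is either zero or a convex
combination of $W_k$ and $(1+s_k)\norm{v_k}^2$ with $k$ regular. So $W_k\le(1+\ell)\rho^2$ for
all $k$. At a regular index, \eqref{eq:second} now gives
\[
M_k\le2\ell\rho^2+4\rho^2\le6\ell\rho^2=\gamma\theta,
\]
and therefore $\eta_t^2\,\E[\norm{\zeta_t}^2\mid\cF_t]\le(\eta_t/\gamma)M_k\le\eta_t\theta$.

At a terminal index, $\E[\norm{\zeta_t}^2\mid\cF_t]=(a_k/\eta_t-1)\norm{g_k}^2$. This vanishes
if $a_k=\eta_t$. Otherwise $a_k\le\theta/\norm{g_k}^2$, and it is at most $\theta/\eta_t$.

\paragraph{Step 2: restarts are rare.}
Continue the walk beyond time $N$ as in the proof of Lemma~\ref{lem:range}. Let
$H_k=H(y_k,m_k)$, and condition on the history at the first visit to $k$, before $e_k$ is
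revealed. If $k$ is regular, Lemma~\ref{lem:energy}(b) and (a) show that the conditional mean
of $H_{k+1}$ is at most $H_k$. If $k$ is terminal, we claim that
\begin{equation}\label{eq:drop}
H_{k+1}=f(y_k-a_kg_k)-f^*\le H_k-L\rho^2 .
\end{equation}
For $a_k=\gamma$ this follows from Lemma~\ref{lem:energy}(a), because
$\norm{m_k-\gamma g_k}>\rho$.

For $a_k<\gamma$ we have $a_k\norm{g_k}^2\ge\theta$, and smoothness gives
\[
H_k-H_{k+1}\ge\tfrac34a_k\norm{g_k}^2-\ip{g_k}{m_k}\ge\tfrac34\theta-\ip{g_k}{m_k}.
\]
If $m_k\ne0$, then $k-1$ is regular. In that case $\norm{g_{k-1}}\le4L\rho$ and
$\norm{y_k-y_{k-1}}\le3\ell\rho$, so $\norm{g_k}\le7\ell L\rho$. Whether or not $m_k=0$, it
follows that $\ip{g_k}{m_k}\le7\ell L\rho^2=7\theta/12$. Hence
$H_k-H_{k+1}\ge\theta/6\ge L\rho^2$, which proves \eqref{eq:drop}.

Since $H_k\ge0$ and $\E H_0\le\Delta$, the expected number of terminal indices is at most
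$\Delta/(L\rho^2)=12\ell\Delta/\theta$. The expected number of $k<N$ with $e_k>\ell$ is
$Ne^{-\ell}\le1$. As $J\le N$, we get $1+\E R\le\Gamma$. Lemma~\ref{lem:range} with
$n=\lceil4\sqrt{LS/\Gamma}\rceil$ yields
\begin{equation}\label{eq:cost}
\E[J+1]\le2\Gamma+16\sqrt{LS\Gamma}.
\end{equation}
This is at most $18\sqrt{LS\Gamma}$ when $LS\ge\Gamma$.

\paragraph{Step 3: the case $LS<\Gamma$.}
Here momentum is not needed. Put $h=\sqrt{\theta/L}$. Keep an anchor $z$ whose gradient is
known, initially $z=x_0$. At step $t$, first replace $z$ by $x_t$ if $\norm{x_t-z}>h$. Then
draw $\chi_t\sim\mathrm{Bernoulli}(L\eta_t)$ and use the estimator
\[
\nabla f(z)+\frac{\chi_t}{L\eta_t}\big(\nabla f(x_t)-\nabla f(z)\big).
\]
It is unbiased, and its variance is at most $L^2h^2/(L\eta_t)=\theta/\eta_t$. A gradient is
evaluated at the start, at each change of anchor, and whenever $\chi_t=1$. The last event
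occurs $LS$ times in expectation.

For any run with this variance bound, smoothness gives
$\E f(x_{t+1})\le\E f(x_t)-\frac34\eta_t\E\norm{\nabla f(x_t)}^2+\frac12L\theta\eta_t$. Hence
\begin{equation}\label{eq:descent}
\sum_{t<N}\eta_t\,\E\norm{\nabla f(x_t)}^2\le2\Delta+L\theta S .
\end{equation}
Between consecutive anchors the iterate moves by more than $h$. So over that interval
\[
1\le\frac2h\sum_t\eta_t\norm{\nabla f(x_t)}+\frac4{h^2}\Big\|\sum_t\eta_t\zeta_t\Big\|^2 .
\]
Sum over the intervals and take expectations. The endpoints are stopping times, so the squared
martingale increments have total expectation at most $\theta S$. By Cauchy--Schwarz and
\eqref{eq:descent}, the expected number of anchor changes is at most
\[
\frac2h\sqrt{S(2\Delta+L\theta S)}+4LS\le3\sqrt{LS\Delta/\theta}+6LS .
\]
The total expected cost is at most $1+7LS+3\sqrt{LS\Delta/\theta}\le1+8\sqrt{LS\Gamma}$.

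\paragraph{Step 4: constant step-size.}
If $\theta=\eta\sigma^2\le\Delta$, then $LS\Gamma\le14\ell L\Delta N/\sigma^2$. Since
$18\sqrt{14}<68$, the last statement follows. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Apply Theorem~\ref{thm:exact} successively to the steps $2^j-1\le t<2^{j+1}-1$, for
$j=0,1,\dots$, with $\theta$ equal to $\sigma^2$ times the smallest step-size in the range. The
concatenation is a $\sigma$-run, so the hypothesis allows $\Delta=C2^{-j/q}$ in stage $j$.
There $S=\Theta(2^{j(1-\beta)})$, $\theta=\Theta(2^{-j\beta})$ and $\ell\le j+1$. Because
$\beta\ge1/q$, the stage costs $\cO(2^{j(1-1/q)/2}\sqrt{j+1})$ gradients. Stop at the first $j$
with $2^j\ge(C/\epsilon)^q$. The costs grow geometrically, so their sum is
$\cO(\epsilon^{-(q-1)/2}\sqrt{\log(1/\epsilon)})$. \qed

\subsection{Proof of Corollary~\ref{cor:hitting}}

Fix $(e_k)$. The step-size is constant, so the points $y_k$ are now deterministic. Let
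$k_0\le\infty$ be the first index at which a point is repeated. For $k<k_0$, let $g(y_k,\xi)$
have the law of $(y_k-y_{I_{t+1}})/\eta$ given $I_t=k$. At all other points let
$g(x,\xi)=\nabla f(x)$. By Step 1 above, this estimator satisfies Assumption~\ref{as:bv} with
$\sigma_0=\sigma$.

SGD with this estimator never leaves $\{y_k:k<k_0\}$, and it can be coupled to equal $y_{I_t}$
until the walk reaches $k_0$. Its iterates up to time $N$ therefore lie in
$\{y_0,\dots,y_J\}$. By hypothesis this set meets $\mathcal A$ with probability at least $3/4$,
for every value of $(e_k)$. The bound \eqref{eq:cost} does not use $LS\ge\Gamma$. With Markov's
inequality it gives $J+1\le8\Gamma+64\sqrt{L\eta N\Gamma}$ with probability at least $3/4$.
Both events hold with probability at least $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

We use the following case of \cite[Theorem~2]{carmon}. Suppose that a randomized algorithm, on
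every $L$-smooth function with initial gap at most $\Delta$ in every dimension, queries a point
with $\norm{\nabla f}\le\epsilon$ among its first $T'$ queries with probability at least $1/2$.
Then $T'\ge c_0L\Delta/\epsilon^2$ for a universal $c_0>0$.

Let $\tau$ be uniform on $\{0,\dots,N-1\}$. By \eqref{eq:descent} with $\theta=\eta\sigma^2$,
every $\sigma$-run has $\E\norm{\nabla f(x_\tau)}^2\le3\Delta/(\eta N)$. Put
$\epsilon^2=12\Delta/(\eta N)$. Run the given algorithm and then query $x_\tau$. By two
applications of Markov's inequality, with probability at least $1/2$ this takes at most $4T+1$
queries and $\norm{\nabla f(x_\tau)}\le\epsilon$. So
$4T+1\ge c_0L\eta N/12=(c_0/12)\sqrt{L\Delta N}/\sigma$. \qed

\section{Proofs for Section~\ref{sec:batch}}

\subsection{Proof of Theorem~\ref{thm:batch}}

Write $\omega=(e_k,r_k)_{k\ge0}$ and $\varsigma^2=\sigma_0^2/b$. Let $(y_k,m_k,g_k)_{k\ge0}$ be
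the mini-batch recursion continued forever, and let $H_k=H(y_k,m_k)$. Given $\omega$, it is
independent of the walk. Put $h_k=\Prob(J\ge k\mid\omega)$. This number depends only on
$(e_j,r_j)_{j<k}$, is non-increasing in $k$, and vanishes for $k>N$. Also
$\sum_k\E h_k=\E[J+1]$.

\paragraph{Step 1: cost.}
Since $r_k$ is independent of $\{J\ge k\}$, we have $\E R\le p\,\E[J+1]$. As $2np=1/2$,
Lemma~\ref{lem:range} gives $\E[J+1]\le4n+64L\eta N/n$.

Let $\kappa=\eta\sigma^2/\Delta\le1$. Then $L\eta N=\kappa Q^2$ and
$n=\lfloor\kappa Q/\sqrt{96}\rfloor$. By \eqref{eq:window}, $\kappa Q\ge10$, so $n\ge1$ and
$n\ge\kappa Q/(2\sqrt{96})$. With the choice of $b$ this yields
\begin{equation}\label{eq:rounds}
\E[J+1]\le1255\,Q,\qquad \gamma\varsigma^2\,\E[J+1]\le\Delta .
\end{equation}
The algorithm performs $I_\tau\le J$ iterations and uses $bI_\tau$ samples, which gives the
stated costs.

\paragraph{Step 2: the run of SGD.}
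Follow the walk while keeping a stack of states $(\hat y_j,\hat m_j)_{j\le I_t}$, initially
$(x_0,0)$. When $I_t=k$, draw a \emph{fresh} mini-batch gradient at $\hat y_k$ and compute a
candidate state for the index $k+1$ by \eqref{eq:rec}. If $I_{t+1}=k+1$, push the candidate.
Otherwise discard it, together with all entries above $I_{t+1}$. Set $x_t=\hat y_{I_t}$.

Each entry was computed from the entry now below it, using its own mini-batch, and the samples
are independent of $\omega$ and of the walk. So, given $\omega$ and the walk, the stack at time
$t$ has the law of $(y_j,m_j)_{j\le I_t}$. In particular $x_\tau$ has the law of the output
$y_{I_\tau}$.

Let $\cF_t$ contain $\omega$ and the history of this process up to time $t$. Apply
Lemma~\ref{lem:average} to the stack together with the candidate, and average over the fresh
mini-batch. Then \eqref{eq:mean} gives $\E[x_{t+1}\mid\cF_t]=x_t-\eta\nabla f(x_t)$, so $(x_t)$
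is a run of SGD. By \eqref{eq:second} and the equality in law,
\begin{equation}\label{eq:total}
\eta^2\sum_{t<N}\E\norm{\zeta_t}^2\le\sum_{t<N}\E\norm{x_{t+1}-x_t}^2=\sum_k\E[G_kM_k],
\qquad G_k:=\frac\eta\gamma\sum_{t<N}\Prob(I_t=k\mid\omega).
\end{equation}

\paragraph{Step 3: time spent at an index.}
Fix $k$ and $\omega$. Let $(z_j)$ be the scalar solution of \eqref{eq:rec} with initial point
$0$ and with $a_jg_j$ replaced by $-\one\{j=k\}$. Then $z_j=0$ for $j\le k$, and for all $j$
\[
0\le z_j\le\bar z:=1+s_k+\sum_{i>k}s_i\one\{r_{k+1}=\dots=r_{i-1}=0\}.
\]
By \eqref{eq:mean}, the conditional expected increment of $z_{I_t}$ is
$(\eta/\gamma)\one\{I_t=k\}$. So $G_k=\E[z_{I_N}\mid\omega]\le h_k\bar z$. The sum in $\bar z$
has mean $1/p-1$ and is independent of $(h_k,s_k,M_k)$. Hence
$\E[G_kM_k]\le\E[h_k(s_k+1/p)M_k]$.

For $e'\sim\mathrm{Exp}(1)$, Cauchy--Schwarz gives
$\E\frac{e'}{1+e'}\ge(\E e')^2/\E[e'(1+e')]=\frac13$. Therefore
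$\E\frac{e'^2}{1+e'}=1-\E\frac{e'}{1+e'}\le2\,\E\frac{e'}{1+e'}$. It follows that
\[
\E\frac{s_k^2}{1+s_k}\le2\,\E\frac{s_k}{1+s_k},\qquad \E s_k^2=2\,\E s_k,\qquad \E s_k\le1 .
\]
Since $s_k$ is independent of $(h_k,W_k,v_k,g_k)$, formula \eqref{eq:second} gives
$\E[h_ks_kM_k]\le2\,\E[h_kM_k]$. As $2+1/p\le6n$,
\begin{equation}\label{eq:green}
\E[G_kM_k]\le6n\,\E[h_kM_k].
\end{equation}

\paragraph{Step 4: total variance.}
Lemma~\ref{lem:average} implies
$M_k\le W_k-W_{k+1}+2s_k\norm{v_k}^2+\gamma^2\norm{g_k}^2$. Since $h_k$ is non-increasing,
$W_0=0$ and $W_k\ge0$, we have $\sum_kh_k(W_k-W_{k+1})\le0$. Thus
\begin{equation}\label{eq:sumM}
\sum_k\E[h_kM_k]\le\frac{2}{pL}\sum_k\E[h_k\Lambda_k],\qquad
\Lambda_k:=pL\norm{v_k}^2+\tfrac\gamma4\norm{g_k}^2 .
\end{equation}

Let $\E_k$ denote expectation given $x_0$ and $(g_j,e_j,r_j)_{j<k}$. If $r_k=1$, then
$H_{k+1}=f(y_k-\gamma g_k)-f^*$. If $r_k=0$, Lemma~\ref{lem:energy}(b) applies with
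$\ell=\infty$. Together with Lemma~\ref{lem:energy}(a), this gives
\[
\E_kH_{k+1}\le\E_k\big[f(y_k-\gamma g_k)-f^*+(1-p)L\norm{v_k}^2\big]
\le H_k-\E_k\Lambda_k+\gamma\varsigma^2 .
\]
Multiply by $h_k$, take expectations and sum over $k$. Using $H_k\ge0$, the monotonicity of
$h_k$, and \eqref{eq:rounds}, we obtain
\[
\sum_k\E[h_k\Lambda_k]\le\Delta+\gamma\varsigma^2\,\E[J+1]\le2\Delta .
\]
Combining this with \eqref{eq:total}, \eqref{eq:green} and \eqref{eq:sumM},
\[
\eta^2\sum_{t<N}\E\norm{\zeta_t}^2\le6n\cdot\frac{8n}{L}\cdot2\Delta
=\frac{96n^2\Delta}{L}\le\eta^2\sigma^2N .
\]
So $(x_t)$ is an averaged $\sigma$-run. \qed

\subsection{Proof of Corollary~\ref{cor:aiming}}

Let $V(x)=\frac12\dist(x,X^*)^2$.

\paragraph{One stage.}
Suppose that the initial point of the stage has expected gap at most $\delta$ and
$\E V\le U$. Take any $A$ with $50\delta/L\le A\le U$, and put
\[
S=\frac{8U}{\lambda\delta},\qquad N=\Big\lceil\frac{2LS}{\lambda}\Big\rceil,\qquad
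\eta=\frac SN,\qquad \sigma^2=\frac{2A}{\eta S}.
\]
Then $\eta\le\lambda/(2L)\le\gamma$, $\eta\sigma^2\le\delta$ and
$\eta^2\sigma^2N=2A\ge100\delta/L$. So \eqref{eq:window} holds with $\delta$ in place of
$\Delta$.

For any run of SGD, use $V(x_{t+1})\le\frac12\norm{x_{t+1}-\bar x_t}^2$,
Assumption~\ref{as:aim} and $\norm{\nabla f}^2\le2L(f-f^*)$ to get
\[
\E V(x_{t+1})\le\E V(x_t)-\tfrac12\eta\lambda\,\E[f(x_t)-f^*]
+\tfrac12\eta^2\,\E\norm{\zeta_t}^2 .
\]
Let $\tau$ be uniform on $\{0,\dots,N-1\}$. Summing over $t$, every averaged $\sigma$-run
satisfies
\[
\E[f(x_\tau)-f^*]\le\frac{2(U+A)}{\lambda S}\le\frac\delta2,\qquad
\E V(x_\tau)\le\E V(x_0)+A .
\]
By Theorem~\ref{thm:batch}, the output of Algorithm~\ref{alg:batch} with this random $\tau$
satisfies the same two bounds. Since $N/\sigma^2=32U^2/(\lambda^2\delta^2A)$, the stage takes
$\cO(T')$ iterations and $\cO(T'+B')$ samples, where
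\begin{equation}\label{eq:stage}
T'=\frac U\lambda\sqrt{\frac{L}{\delta A}},\qquad
B'=\frac{\sigma_0^2U^2}{\lambda^2\delta^2A}.
\end{equation}

\paragraph{Part i).}
Let $\delta_k=2^{-k}LD^2/2$, so that $\delta_0\ge\Delta$, and let
$K=\lceil\log_2(\delta_0/\epsilon)\rceil$. In stage $k=0,\dots,K-1$ use
\[
\delta=\delta_k,\qquad U=112D^2,\qquad A=A_k:=25D^2\big(2^{-k}+2^{-(K-k)/2}\big).
\]
Then $A_k\ge50\delta_k/L$ and $D^2/2+\sum_kA_k\le U$, so the requirements hold in every stage.
By \eqref{eq:stage}, stage $k$ has $T'=\cO(\lambda^{-1}2^{k/2+(K-k)/4})$ and
$B'=\cO(\sigma_0^2D^2\,2^{(K-k)/2}/(\lambda\delta_k)^2)$. Both bounds grow geometrically in
$k$. Their sums are of the order of the last terms, which are $\cO(T)$ and $\cO(B)$.

\paragraph{Part ii).}
Along the gradient flow, $\frac{d}{dt}\Phi(f-f^*)\le-\norm{\nabla f}$ as long as $f>f^*$. So
the flow from $x$ has length at most $\Phi(f(x)-f^*)$. It converges to a critical point, which
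is a minimizer by Assumption~\ref{as:kl}. Hence $\dist(x,X^*)\le\Phi(f(x)-f^*)$.

Convexity of $\phi^2$ gives $\phi(ct)\ge\sqrt c\,\phi(t)$ for $c\ge1$, and so
$\Phi(c\delta)\le\sqrt c\,\Phi(\delta)$. Thus $\Phi(t)^2\le\Phi(\delta)^2(1+t/\delta)$ for all
$t\ge0$. An expected gap of at most $\delta$ therefore implies $\E V\le\Phi(\delta)^2$.

Finally, $f-f^*$ takes every value in $[0,\Delta]$, so $\phi^2(t)\le2Lt$ there, and
$\Phi(\delta)^2\ge2\delta/L$ for $\delta\le\Delta$. We may therefore take $\delta=\delta_k$ and
$U=A=25\Phi(\delta_k)^2$ in stage $k$. Summing \eqref{eq:stage} over the stages gives the
claim. \qed

\end{document}
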